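# Deep Temporal Difference Learning Without Overparameterization, Projections, or Square-Summable Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental deep reinforcement learning trains a normalized critic on one sample at a time, with no replay buffer or target network. We prove that the classical error bound of linear temporal difference (TD) learning extends to smooth critics of this kind, of any depth and width. Averaged over one trajectory of length $T$, the squared value error is at most $1/(1-\gamma^2)$ times that of the best bounded linear readout of the network's *current* features, plus a vanishing term. All layers share one step size $\alpha$, and the features may move far from their initial values. The step size must be large, namely $\alpha\gg T^{-1/3}$, and we show that the exponent $1/3$ is sharp for this bound. With square-summable step sizes, TD can fail forever even though its features represent the true values exactly at every step. As an application, we obtain a stationarity guarantee for a variant of the Action Value Gradient method with a deep critic and batch size one.

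## 1 Introduction

Vasan et al. (2024) showed that a deep actor-critic method, Action Value Gradient (AVG), can learn from a single stream of experience when its networks are normalized. They hypothesized that the method converges. Their analysis, however, concerns a linear critic trained on independent batches, and normalization plays no part in it.

The main obstacle is the critic. With fixed features, on-policy TD finds values whose squared error is within a factor $1/(1-\gamma^2)$ of the best linear fit (Tsitsiklis and Van Roy, 1997, 1999). With a nonlinear approximator, it can diverge. Existing guarantees for neural TD rely on large width, projections, added regularization, a modified update, or special environments (see Appendix A).

We show that normalization restores the linear guarantee. For a fixed policy $\pi$, critic $Q_t$ and learned features $\psi_{v_t}$, our main result gives

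$$
\frac1T\sum_{t<T}\mathbb E\|Q_t-q_\pi\|_{d_\pi}^2\le\frac{1}{1-\gamma^2}\cdot\frac1T\sum_{t<T}\mathbb E\min_{\|u\|\le U}\|u^\top\psi_{v_t}-q_\pi\|_{d_\pi}^2+o(1).
$$

The minimum is inside the sum, so the critic competes at each time with the best readout of the features it has at that time. We assume nothing about the rank or conditioning of those features.

The mechanism is absent from the usual differential equation for TD. Each discrete update lengthens the weights of a scale-invariant layer by a second-order amount (Arora et al., 2019). We show that this growth makes the network nearly linear in its weights over periods much longer than $1/\alpha$. Small step sizes suppress the growth, and the guarantee is then lost.

Sec. 3 defines the critic, and Sec. 4 states the error bound. Sec. 5 shows that the bound fails for small step sizes, and also when the weight norms are held fixed. Sec. 6 adds the actor. All proofs are in Appendix B.

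## 2 Background

An agent generates inputs $X_t=(S_t,A_t)$ in a standard Borel space and rewards $|R_t|\le R_{\max}$. Let $\mathcal F_t$ denote the history through $X_t$, including the current weights. Fix $\gamma\in(0,1)$ and write $\rho=1-\gamma$. The quantity to be predicted is

$$
V_t=\mathbb E\Big[\sum_{j\ge0}\gamma^jR_{t+j+1}\,\Big|\,\mathcal F_t\Big]=\mathbb E[R_{t+1}+\gamma V_{t+1}\mid\mathcal F_t].\tag{1}
$$

This definition allows the policy to change. For a fixed policy $\pi$ in a Markov decision process (MDP), $V_t=q_\pi(X_t)$.

A policy has *mixing time* $\tau\in\mathbb N$ if, from every initial pair, the law of $X_j$ is within total variation distance $2^{-\lfloor j/\tau\rfloor}$ of a stationary law $d_\pi$. We write $\|\cdot\|_{d_\pi}$ for the $L^2(d_\pi)$ norm. For a radius $U\ge1$, the approximation error of a feature map $\psi$ is

$$
\mathcal A_\pi(\psi)=\min_{\|u\|\le U}\|u^\top\psi-q_\pi\|_{d_\pi}^2 .
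$$

The radius is arbitrary and is not used by the algorithm. The notation $\tilde O$ hides powers of $\log T$ and constants independent of $T$.

## 3 The Normalized Incremental Critic

The critic is $Q_\phi(x)=w^\top\psi_v(x)$, with $\phi=(w,v)$. We call $w$ the *head*. The hidden weights $v=(v^1,\dots,v^D)$ form $D$ nonzero blocks, typically one per layer. We write $Q_t=Q_{\phi_t}$ and $y_t=Q_t(X_t)$.

> **Algorithm 1: Incremental TD**
>
> Initialize $X_0$, $w_0$, and $v_0$ with $\|v_0^l\|\ge1$ for every $l$. For $t=0,\dots,T-1$:
>
> 1. Take action $A_t$, observe $R_{t+1}$ and $S_{t+1}$, and select $A_{t+1}$.
> 2. $\delta_t\leftarrow R_{t+1}+\gamma Q_t(X_{t+1})-Q_t(X_t)$.
> 3. $\phi_{t+1}\leftarrow\phi_t+\alpha\,\delta_t\nabla_\phi Q_t(X_t)$.

We measure a change $h$ of the hidden weights relative to their size, by $|h|_v^2=\sum_l\|h^l\|^2/\|v^l\|^2$.

**Assumption 1 (Normalized features).** There is $L\ge1$ such that, for all $x,v,v'$:

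- (a) $\|\psi_v(x)\|\le1$, and $\psi_v$ is unchanged when any block of $v$ is multiplied by a positive number;
- (b) $\|\psi_{v'}(x)-\psi_v(x)\|\le L|v'-v|_v$;
- (c) $\|\psi_{v'}(x)-\psi_v(x)-\partial_v\psi_v(x)(v'-v)\|\le L^2|v'-v|_v^2$.

Part (a) describes the two effects of penultimate normalization (Bjorck et al., 2022) on a network that is homogeneous in each layer. Given (a), parts (b) and (c) hold whenever the first two derivatives of $\psi$ are bounded on $\{1/2\le\|v^l\|\le3/2\text{ for all }l\}$, uniformly in $x$. To see this, rescale so that $\|v^l\|=1$. Then use Taylor's theorem if $|v'-v|_v\le1/2$, and boundedness otherwise.

For example, take any multilayer network with bounded inputs and $C^2$ activations. Apply weight normalization or layer normalization to each hidden layer, without learned gains or shifts. For layer normalization, make the smoothing constant proportional to $\|v^l\|^2$, as in Arora et al. (2019). Finally, map the last hidden vector $z$ to $z/\sqrt{\|z\|^2+\epsilon}$. This network satisfies Assumption 1 at every depth and width.

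## 4 Accuracy on a Single Stream

### 4.1 Growth Bounds on Every Stream

Let $\Delta_t=|v_{t+1}-v_t|_{v_{t+1}}$ be the relative movement of the hidden weights. Our first result is deterministic and allows the actions to be chosen in any way.

**Theorem 1.** *Suppose Assumption 1 holds and $c:=16\alpha DL^2/\rho\le1$. Let $B=\|w_0\|^2+3\alpha R_{\max}^2T/\rho$. For every sequence of inputs and rewards and every $t\le T$,*

$$
\frac34\|w_t\|^2+\alpha\sum_{s<t}\Big(\rho y_s^2+\frac12\delta_s^2\Big)\le B(1+B)^c,\qquad\sum_{s<T}\Delta_s^2\le4D\log(1+B).
$$

The second bound does not confine the features near initialization, since it allows a total relative movement of order $\sqrt T$. Nor does it make the head the faster learner. The head can have norm of order $\sqrt{\alpha T}$, so the hidden layers may change the predictions by about $\sqrt\alpha$ per step, while the head changes them by about $\alpha$.

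### 4.2 The Linear TD Bound for Learned Features

Define the window length $N=\lceil(T/\alpha)^{1/4}\rceil$. For $0\le s<T$, let $s'=\min(s+N,T)$ and $I_s=\{s,\dots,s'-1\}$. We require that inputs likely to appear later in a window also have some chance of appearing early in it.

**Assumption 2 (Recurrence).** There are $K\ge1$ and an integer $m\ge1$ such that, for all $s<T$ and $t\in I_s$, almost surely for all measurable sets $\mathcal B$,

$$
\mathbb P(X_t\in\mathcal B\mid\mathcal F_s)\le K\sum_{j=s}^{\min(s+m,t)}\mathbb P(X_j\in\mathcal B\mid\mathcal F_s)+\frac KT .
$$

A fixed policy with mixing time $\tau$ satisfies this with $K=2$ and $m=\tau\lceil\log_2T\rceil$. In a finite communicating MDP, it holds with constant $K$ and $m$ for an arbitrarily changing policy whose action probabilities are bounded below. In that case every pair is reached within $m$ steps with probability bounded below.

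The benchmark at time $s$ is the best readout of the current features over the coming window:

$$
\mathcal E_s=\min_{\|u\|\le U}\mathbb E\Big[\frac1N\sum_{t\in I_s}\big(u^\top\psi_{v_s}(X_t)-V_t\big)^2\,\Big|\,\mathcal F_s\Big].
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $T\ge3$, $\|w_0\|^2\le K\alpha T$, and*

$$
T^{-1/3}\le\alpha\le\frac{\rho}{16DL^2\log T}.
$$

*Then*

$$
\begin{aligned}
\frac{1-\gamma^2}{T}\sum_{t<T}\mathbb E(y_t-V_t)^2\le{}&\frac1T\sum_{t<T}\mathbb E\,\mathcal E_t+\frac{\mathbb E\|w_0\|^2-\mathbb E\|w_T\|^2}{\alpha T}\\
&+CU^2m\log T\,\Big(\sqrt\alpha+(\alpha^3T)^{-1/8}\Big),
\end{aligned}\tag{2}
$$

*where $C$ depends only on $\gamma,R_{\max},L,D,K$.*

The horizon need not be known. The *epoch schedule with exponent $p$* runs consecutive epochs $j=j_0,j_0+1,\dots$ of length $T_j=2^j$ with step size $T_j^{-p}$, and never resets the weights. Its step size $\alpha_t$ at time $t$ is of order $t^{-p}$. Under this schedule, $\mathcal E_t$ is defined within each epoch.

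**Corollary 1.** *Suppose Assumption 1 holds, and fix the initialization.*

*(a) For a fixed policy with mixing time $\tau$ and $\alpha=T^{-1/7}$,*

$$
\frac1T\sum_{t<T}\mathbb E\|Q_t-q_\pi\|_{d_\pi}^2\le\frac1{1-\gamma^2}\cdot\frac1T\sum_{t<T}\mathbb E\,\mathcal A_\pi(\psi_{v_t})+\tilde O(T^{-1/14}).
$$

*(b) Use the epoch schedule with $0<p<1/3$ and sufficiently large $j_0$. Suppose Assumption 2 holds in each epoch with a common $K$ and $m=O(j)$. Then, summing over a growing number of complete epochs,*

$$
\sum_t\alpha_t\,\mathbb E(y_t-V_t)^2\le\frac1{1-\gamma^2}\sum_t\alpha_t\,\mathbb E\,\mathcal E_t+o\Big(\sum_t\alpha_t\Big).
$$

In particular, if the learned features come to represent the true values with a bounded readout, then the average error of the critic tends to zero.

## 5 Failure With Small Step Sizes

Linear TD needs only $\alpha\to0$ and $\|w_0\|^2/(\alpha T)\to0$ with $\alpha T\to\infty$. The additional term $(\alpha^3T)^{-1/8}$ in (2) reflects a real obstruction.

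**Theorem 3.** *Fix $\gamma\in(0,1)$. Consider the deterministic cycle on four states with constant reward $1+\rho/2$, which satisfies Assumption 2 with $K=1$ and $m=3$. There are constants $c_0,C_0,L,U>0$, depending only on $\gamma$, with the following property. In each case below, some critic satisfying Assumption 1 with $D=1$ has*

$$
\mathcal E_t=0\ \text{ for every }t,\qquad\text{but}\qquad\frac1T\sum_{t<T}(y_t-V_t)^2\ge\frac14 .
$$

*(a) The step size is any constant $\alpha\le c_0$, and $T\ge12$ is arbitrary. The critic and initialization depend on $(\alpha,T)$ and satisfy*

$$
\frac{\|w_0\|^2}{\alpha T}\le C_0\Big(\frac1{\alpha T}+\alpha^3T\Big).
$$

*(b) The step sizes are constant on each lap of the cycle, and $\sum_t\alpha_t^2\le c_0$. One critic and initialization serve for all such schedules and all $T\ge12$.*

*(c) The step sizes are constant on each lap and at most $c_0$, and $v$ is rescaled to its initial norm after every update. The critic and initialization of (b) serve for all $T\ge12$.*

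By part (a), when $\alpha T\to\infty$ and $\alpha^3T\to0$, the last term of (2) cannot be replaced by any vanishing quantity. Hence $T^{-1/3}$ is the threshold for this uniform bound, up to logarithmic factors.

Part (b) and Corollary 1(b) give a contrast on one fixed problem. The epoch schedule drives the average error to zero when $0<p<1/3$. It fails forever when $1/2<p\le1$, which is exactly the Robbins–Monro range.

Part (c) shows that the growth of the weights is essential. That growth can reduce plasticity, and Lyle et al. (2024) remove it by projection, together with an explicit step-size schedule. If all layers share one step size, removing it also removes the guarantee.

## 6 AVG With a Deep Critic

We now select actions in Algorithm 1 with a squashed normal policy $\pi_\theta$, trained by the reparameterization gradient. With independent $\xi_t\sim\mathcal N(0,I)$, define

$$
f_\theta(\xi;s)=\tanh\big(\mu_\theta(s)+\sigma_\theta(s)\odot\xi\big),\qquad A_{t+1}=f_{\theta_t}(\xi_{t+1};S_{t+1}),
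$$

$$
\theta_{t+1}=\theta_t+\beta g_t,\qquad g_t=\nabla_\theta Q_t\big(S_{t+1},f_\theta(\xi_{t+1};S_{t+1})\big)\big|_{\theta=\theta_t}.
$$

This variant of AVG uses one sampled action for the bootstrap target, the actor update and the next step. It omits the entropy term and TD error scaling.

**Assumption 3.** The environment is an MDP in which every $\pi_\theta$ has mixing time $\tau$. The functions $\mu_\theta$, $\sigma_\theta$, $1/\sigma_\theta$, and the first two $\theta$-derivatives of $\mu_\theta$ and $\sigma_\theta$, are uniformly bounded. The features are continuously differentiable in the action, with uniformly bounded derivative.

Let $J(\theta)$ be the average reward, and let $F=\sup_{\theta,s}\mathbb E_{A\sim\pi_\theta(\cdot|s)}\|\nabla_\theta\log\pi_\theta(A|s)\|^2$.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold. For any fixed initialization, $\alpha=T^{-1/7}$ and $\beta=1/(T\sqrt\alpha)$,*

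$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{2F}{1-\gamma^2}\cdot\frac1T\sum_{t<T}\mathbb E\,\mathcal A_{\pi_{\theta_t}}(\psi_{v_t})+128FR_{\max}^2\tau^4(1-\gamma)^2+\tilde O(T^{-1/14}).
$$

**Comparison with Vasan et al. (2024).** Their Appendix I gives a bound $c_1/T+c_2/M+c_3\kappa^2$ for a discounted objective, a linear critic and independent batches of size $M$. Theorem 4 has a slower rate, but it covers a deep critic, one trajectory and $M=1$, with no eigenvalue assumptions. Its first term is the approximation error of the features that are actually learned. Its second term is the familiar bias from pairing discounted values with undiscounted state frequencies (Baxter and Bartlett, 2001), a choice that AVG also makes.

## 7 Conclusion

A smooth normalized critic trained by incremental TD satisfies the linear TD error bound relative to its own changing features. It needs no replay buffer, target network, projection or weight decay. The guarantee comes from the growth of scale-invariant weights, and it requires larger step sizes than classical stochastic approximation allows.

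**Limitations and Future Work.** Our bounds concern time averages. They do not show that the weights converge or that the learned features are good. The rate $T^{-1/14}$ is unlikely to be optimal, and $L$ can be large for deep networks.

We do not cover AVG exactly as implemented, with Adam, a resampled bootstrap action, leaky ReLU units and unsmoothed normalization. The critics in Theorem 3 are constructed feature maps, not standard multilayer networks. The sharpness of $1/3$ uses critics and initial weights that depend on $(\alpha,T)$. For a fixed problem, the range $1/3\le p\le1/2$ remains open.

## Appendix A: Related Theoretical Works

The closest result is that of Brandfonbrener and Bruna (2020). They study expected TD in continuous time for homogeneous networks. They bound the limit inferior of the error against a *fixed* linear model added to the network. We borrow their use of the squared weight norm. Theorem 3(b) shows that a comparison with the *learned* features can fail in the small-step regime that their dynamics describe.

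Gallici et al. (2025) prove convergence with layer normalization. They assume sufficient width, $\ell^2$ regularization, a compact parameter set and Robbins–Monro step sizes. Width conditions or infinite-width limits also appear in Cai et al. (2019), Agazzi and Lu (2019), Tian et al. (2023), Settai et al. (2026) and Li et al. (2026). Ollivier (2018) treats reversible chains. Maei et al. (2009) change the update, and Chung et al. (2019) train the features on a separate, slower timescale.

Two further ideas in our proofs come from earlier work. The orthogonal growth of scale-invariant weights, and the resulting logarithmic bound on squared relative steps, are due to Arora et al. (2019), building on Wu et al. (2018). Their setting has a loss function that decreases, which TD lacks. Potential arguments for linear TD on arbitrary sequences go back to Schapire and Warmuth (1996). To our knowledge, the bound against current features and the step-size threshold are new.

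## Appendix B: Proofs

We begin with two consequences of Assumption 1. Differentiating the invariance in (a) gives $\langle\nabla_{v^l}Q_\phi(x),v^l\rangle=0$. Hence

$$
\|v_{t+1}^l\|^2=\|v_t^l\|^2+\|v_{t+1}^l-v_t^l\|^2,\tag{3}
$$

and the block norms never decrease. Next, $Q_{t+1}-Q_t=(w_{t+1}-w_t)^\top\psi_{v_{t+1}}+w_t^\top(\psi_{v_{t+1}}-\psi_{v_t})$. Part (b) therefore gives

$$
\sup_x|Q_{t+1}(x)-Q_t(x)|\le e_t:=\alpha|\delta_t|+L\|w_t\|\Delta_t .\tag{4}
$$

### B.1 Proof of Theorem 1

**Step I: Bounding the head by the movement of the features.** The head update satisfies

$$
\|w_{t+1}\|^2-\|w_t\|^2\le2\alpha\delta_ty_t+\alpha^2\delta_t^2=\alpha\big[(y_t+\delta_t)^2-y_t^2-(1-\alpha)\delta_t^2\big].\tag{5}
$$

By (4), $y_t+\delta_t=\gamma y_{t+1}+b_t$ with $|b_t|\le R_{\max}+e_t$. Convexity gives

$$
(y_t+\delta_t)^2\le\gamma y_{t+1}^2+\frac{b_t^2}\rho\le\gamma y_{t+1}^2+\frac3\rho\big(R_{\max}^2+\alpha^2\delta_t^2+L^2\|w_t\|^2\Delta_t^2\big).
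$$

Define

$$
Z_t=\|w_t\|^2-\alpha\gamma y_t^2+\alpha\sum_{s<t}\big(\rho y_s^2+\delta_s^2/2\big).
$$

We have $|y_t|\le\|w_t\|$ and $\alpha\le\rho/16$. Thus $Z_t$ dominates the first expression in the theorem, and $1-\alpha-3\alpha^2/\rho\ge1/2$. Substituting in (5), the terms in $y_t^2$ and $y_{t+1}^2$ cancel, leaving

$$
Z_{t+1}\le Z_t+\frac{3\alpha}\rho\big(R_{\max}^2+L^2\|w_t\|^2\Delta_t^2\big)\le\Big(1+\frac{c\Delta_t^2}{4D}\Big)Z_t+\frac{3\alpha R_{\max}^2}{\rho}.
$$

With $Z=\max_{t\le T}Z_t$ and $\Lambda=\sum_{t<T}\Delta_t^2$, we obtain $Z\le B\exp(c\Lambda/(4D))$.

**Step II: Bounding the movement of the features by the head.** By (3) and $1-x\le-\log x$,

$$
\Lambda=\sum_l\sum_{t<T}\Big(1-\frac{\|v_t^l\|^2}{\|v_{t+1}^l\|^2}\Big)\le\sum_l\log\frac{\|v_T^l\|^2}{\|v_0^l\|^2}.
$$

Assumption 1(b) and $\|v_t^l\|\ge1$ give $\|v_{t+1}^l-v_t^l\|\le\alpha L|\delta_t|\|w_t\|$. Also $\|w_t\|^2\le4Z/3$ and $\alpha\sum_t\delta_t^2\le2Z$. By (3), each ratio in the last sum is at most $1+\frac83\alpha L^2Z^2\le(1+Z)^2$. Hence $\Lambda\le2D\log(1+Z)$.

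**Step III: Combining the bounds.** Steps I and II give $Z\le B(1+Z)^{c/2}$. Since $c\le1$, this implies $1+Z\le(1+B)(1+Z)^{1/2}$, so $1+Z\le(1+B)^2$. Substituting back proves both claims. ∎

### B.2 Supporting Lemmas for Proving Theorem 2

Assume the hypotheses of Theorem 2. The letter $C$ denotes constants depending only on $\gamma,R_{\max},L,D,K$. Here $B\le C\alpha T$ and $c\le1/\log T$, so $(1+B)^c\le C$. Theorem 1 gives, on every trajectory,

$$
\begin{gathered}
W^2:=\max_{t\le T}\|w_t\|^2\le C\alpha T,\qquad\sum_{t<T}(y_t^2+\delta_t^2)\le CT,\\
\sum_{t<T}\Delta_t^2\le C\log T,\qquad\sum_{t<T}e_t^2\le C\alpha T\log T\le CT .
\end{gathered}\tag{6}
$$

**Lemma 1.** $\displaystyle\mathbb E\sum_{s<T}\sum_{t\in I_s}Q_s(X_t)^2\le Cm^3NT$.

*Proof.* The function $Q_s^2$ is determined by $\mathcal F_s$ and is at most $C\alpha T$. Integrating Assumption 2 over its level sets gives

$$
\mathbb E\,Q_s(X_t)^2\le K\sum_{j=s}^{\min(s+m,T-1)}\mathbb E\,Q_s(X_j)^2+C\alpha .
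$$

For these $j$, (4) gives $Q_s(X_j)^2\le2y_j^2+2m\sum_{i=s}^{j-1}e_i^2$. In the sum over $s$ and $j$, each $y_j^2$ occurs at most $m+1$ times and each $e_i^2$ at most $m^2$ times. By (6), that sum is at most $Cm^3T$. Each $s$ has at most $N$ values of $t$. ∎

The next lemma is the central estimate. A typical window could a priori move the head a distance of order $\alpha N$. The lemma shows that almost all of this movement cancels.

**Lemma 2.** $\displaystyle\frac1{\alpha NT}\,\mathbb E\sum_{s<T}\|w_{s'}-w_s\|\le Cm\sqrt{\log T}\,(\alpha^3T)^{-1/8}$.

*Proof.* Define

$$
\Sigma_s=\sum_{t\in I_s}|\delta_t|,\qquad\ell_s=\sum_{t\in I_s}\Delta_t,\qquad H_s=\sum_{t\in I_s}|\delta_t|\big(|y_t|+|Q_s(X_t)|+e_t\big).
$$

We claim that

$$
\|w_{s'}-w_s\|^2\le2\alpha H_s+2L\alpha^2\ell_s\Sigma_s^2+2L^2\alpha W\ell_s^2\Sigma_s .\tag{7}
$$

If $\ell_s\ge1/2$, this follows from $\|w_{s'}-w_s\|\le\alpha\Sigma_s$.

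Suppose $\ell_s<1/2$, and let $t\in I_s$. Then $\Delta_t<1/2$, so (3) gives $|v_{t+1}-v_t|_{v_t}\le2\Delta_t$. By Assumption 1(b),

$$
\|\phi_{t+1}-\phi_t\|^2=\alpha\delta_t\nabla Q_t(X_t)^\top(\phi_{t+1}-\phi_t)\le2\alpha|\delta_t|e_t .
$$

At every input we have the identity

$$
\begin{aligned}
Q_s-Q_t-\nabla Q_t^\top(\phi_s-\phi_t)={}&(w_s-w_t)^\top(\psi_{v_s}-\psi_{v_t})\\
&+w_t^\top\big(\psi_{v_s}-\psi_{v_t}-\partial_v\psi_{v_t}(v_s-v_t)\big).
\end{aligned}
$$

Since block norms never decrease, $|v_s-v_t|_{v_t}\le\ell_s$. By Assumption 1(b,c), the right side has magnitude at most $L\alpha\Sigma_s\ell_s+L^2W\ell_s^2$. Now expand the displacement of *all* the weights:

$$
\|\phi_{s'}-\phi_s\|^2=\sum_{t\in I_s}\Big[2\alpha\delta_t\nabla Q_t(X_t)^\top(\phi_t-\phi_s)+\|\phi_{t+1}-\phi_t\|^2\Big].
$$

The inner product equals $y_t-Q_s(X_t)$ up to the remainder just bounded. This proves (7).

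Each time belongs to at most $N$ windows. By (6), Lemma 1 and Cauchy–Schwarz,

$$
\begin{gathered}
\sum_s\Sigma_s\le CNT,\qquad\sum_s\Sigma_s^2\le CN^2T,\qquad\mathbb E\sum_sH_s\le Cm^{3/2}NT,\\
\sum_s\ell_s\le CN\sqrt{T\log T},\qquad\sum_s\ell_s^2\le CN^2\log T .
\end{gathered}\tag{8}
$$

Take square roots in (7), sum over $s$, and apply Cauchy–Schwarz to each term:

$$
\sum_s\|w_{s'}-w_s\|\le\Big(2\alpha T\sum_sH_s\Big)^{1/2}+C\alpha\Big(\sum_s\ell_s\sum_s\Sigma_s^2\Big)^{1/2}+C\Big(\alpha W\sum_s\ell_s^2\sum_s\Sigma_s\Big)^{1/2}.
$$

By (6) and (8), the quantity in the lemma is therefore at most

$$
\frac{Cm^{3/4}}{\sqrt{\alpha N}}+C\Big(\frac{N\sqrt{\log T}}{\sqrt T}\Big)^{1/2}+C\Big(\frac{N\log T}{\sqrt{\alpha T}}\Big)^{1/2}.
$$

The third term dominates the second. With our choice of $N$, both $1/(\alpha N)$ and $N/\sqrt{\alpha T}$ are at most $2(\alpha^3T)^{-1/4}$. ∎

### B.3 Proof of Theorem 2

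**Step I: Building a comparator.** Choose an $\mathcal F_s$-measurable minimizer $u_s$ in the definition of $\mathcal E_s$, and set $u_s=0$ for $s<0$. Define

$$
\hat y_t=\frac1N\sum_{s=t-N+1}^{t}u_s^\top\psi_{v_t}(X_t).
$$

This is $\mathcal F_t$-measurable, and $|\hat y_t|\le U$. By convexity, $(\hat y_t-V_t)^2$ is at most the average over $s$ of $(u_s^\top\psi_{v_t}(X_t)-V_t)^2$. For $s\ge0$, replacing $v_t$ by $v_s$ changes such a term by at most $CU^2\ell_s$. Negative values of $s$ contribute at most $CN$ in total. By (8),

$$
\mathbb E\sum_{t<T}(\hat y_t-V_t)^2\le\sum_{s<T}\mathbb E\,\mathcal E_s+CU^2N\sqrt{T\log T}.\tag{9}
$$

**Step II: Bounding the correlation with the TD errors.** The head update and (5) give

$$
\sum_{t<T}\delta_t\hat y_t=\frac1{\alpha N}\sum_{s=0}^{T-1}u_s^\top(w_{s'}-w_s),\qquad-2\sum_{t<T}\delta_ty_t\le\frac{\|w_0\|^2-\|w_T\|^2}{\alpha}+C\alpha T .
$$

Let $\bar\delta_t=\mathbb E[R_{t+1}+\gamma y_{t+1}-y_t\mid\mathcal F_t]$. By (4) and (6),

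$$
\Big|\mathbb E\sum_{t<T}(\delta_t-\bar\delta_t)(\hat y_t-y_t)\Big|\le\mathbb E\sum_{t<T}e_t(U+|y_t|)\le CUT\sqrt{\alpha\log T}.
$$

Combining these estimates with Lemma 2 yields

$$
\frac2T\,\mathbb E\sum_{t<T}\bar\delta_t(\hat y_t-y_t)\le\frac{\mathbb E\|w_0\|^2-\mathbb E\|w_T\|^2}{\alpha T}+CUm\sqrt{\log T}\Big(\sqrt\alpha+(\alpha^3T)^{-1/8}\Big).\tag{10}
$$

**Step III: Converting to value error.** Let $\varepsilon_t=V_t-y_t$. By (1), $\bar\delta_t=\varepsilon_t-\gamma\,\mathbb E[\varepsilon_{t+1}\mid\mathcal F_t]$. Jensen's inequality gives

$$
2\bar\delta_t\varepsilon_t=\bar\delta_t^2+\varepsilon_t^2-(\varepsilon_t-\bar\delta_t)^2\ge\bar\delta_t^2+\varepsilon_t^2-\gamma^2\,\mathbb E[\varepsilon_{t+1}^2\mid\mathcal F_t].
$$

Also $2\bar\delta_t(\hat y_t-V_t)\ge-\bar\delta_t^2-(\hat y_t-V_t)^2$. Adding the two inequalities and summing over $t$,

$$
(1-\gamma^2)\sum_{t<T}\mathbb E\varepsilon_t^2\le\mathbb E\sum_{t<T}(\hat y_t-V_t)^2+2\,\mathbb E\sum_{t<T}\bar\delta_t(\hat y_t-y_t)+\mathbb E\varepsilon_T^2 .
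$$

By (6), $\varepsilon_T^2\le C\alpha T$. Moreover $N/\sqrt T\le2(\alpha^3T)^{-1/8}$, because $\alpha^3T\ge1$. Dividing by $T$ and substituting (9) and (10) proves (2). ∎

### B.4 Proof of Corollary 1

(a) Take $K=2$ and $m=\tau\lceil\log_2T\rceil$. Theorem 2 applies for large $T$. Given $\mathcal F_s$, the law of $X_t$ is within $1/T$ of $d_\pi$ whenever $t\ge s+m$. Hence $\mathcal E_s\le\mathcal A_\pi(\psi_{v_s})+CU^2m/N$. By (6), we also have

$$
\mathbb E\|Q_s-q_\pi\|_{d_\pi}^2\le\mathbb E\big(Q_s(X_{s+m})-V_{s+m}\big)^2+C\alpha .
$$

For $s<T-m$, (4) gives $|Q_s(X_{s+m})-y_{s+m}|\le\sum_{i=s}^{s+m-1}e_i$. The average square of this bound is at most $Cm^2\alpha\log T$. The last $m$ values of $s$ add at most $Cm\alpha$ to the average. By Cauchy–Schwarz, the left side of (a) exceeds $T^{-1}\sum_t\mathbb E(y_t-V_t)^2$ by at most $\tilde O(\sqrt\alpha)$. Finally, $\sqrt\alpha=(\alpha^3T)^{-1/8}=T^{-1/14}$.

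(b) Enlarge $K$ so that $K\ge30R_{\max}^2/\rho$. We show by induction that epoch $j$ starts with $\|w\|^2\le KT_j^{1-p}$. This holds at $j_0$ if $j_0$ is large.

If it holds at $j$, then Theorem 1 applies to that epoch with $B\le1.1KT_j^{1-p}$, and $(1+B)^c\le1.05$ for large $j_0$. The epoch therefore ends with $\|w\|^2\le1.54KT_j^{1-p}\le KT_{j+1}^{1-p}$, since $2^{2/3}>1.54$.

Theorem 2 thus applies to every epoch, with a last term that tends to zero. Multiply (2) by $T_j^{1-p}$ and sum over $j$. The terms involving $\|w\|^2$ telescope. ∎

### B.5 Proof of Theorem 3

**Step I: The construction.** Let $X_t=-\pi t/2$ modulo $2\pi$. The true value is the constant $q=(1+\rho/2)/\rho$. Let $v\in\mathbb R^2$ have polar angle $\omega$. For an integer $k\ge2$, define

$$
\psi_v(x)=\frac1{\sqrt2}\Big(\frac{\frac12+\cos(x-k\omega)}{k^2},\ \cos\omega,\ \sin\omega\Big).
$$

Its norm is at most one, and its first two derivatives in $\omega$ are bounded independently of $k$. So Assumption 1 holds with an absolute constant $L$. The readout $u=\sqrt2\,q\,(0,\cos\omega,\sin\omega)$ represents $q$ exactly. Hence $\mathcal E_t=0$ with $U=\sqrt2\,q$.

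Write $w=(w_1,w_2,w_3)$ and introduce the coordinates

$$
a=\frac{w_1}{\sqrt2k^2},\quad b=\frac{w_2\cos\omega+w_3\sin\omega}{\sqrt2},\quad z=\frac{w_3\cos\omega-w_2\sin\omega}{\sqrt2k},\quad\nu=\frac{\|v\|^2}{2k^2}.
$$

With $\chi=X_t-k\omega$ and $M=1-\rho\big(b+(a-1)/2\big)$, we have

$$
y_t=\frac a2+b+a\cos\chi,\qquad\partial_\omega Q=k(z+a\sin\chi),\qquad\delta=M+a(\gamma\sin\chi-\cos\chi).
$$

Put $h=\alpha/2$. One step turns $v$ through an angle $\zeta$, and the exact update is

$$
\begin{gathered}
\tan\zeta=\frac{h\delta(z+a\sin\chi)}{k\nu},\qquad\nu_+=\nu(1+\tan^2\zeta),\qquad a_+=a+\frac{h\delta(\frac12+\cos\chi)}{k^4},\\
b_+=(b+h\delta)\cos\zeta+kz\sin\zeta,\qquad z_+=z\cos\zeta-\frac{(b+h\delta)\sin\zeta}{k}.
\end{gathered}
$$

**Step II: The change over one lap.** We start from $\omega=0$ and

$$
(a,b,z,\nu)=\big(1,\ 0,\ -\gamma/8,\ \nu_*\big),\qquad\nu_*=3\gamma^2/64 .
$$

All $O(\cdot)$ terms below are uniform in $k$ and $\omega$, and over a small fixed neighborhood of this point.

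During a lap, $\chi$ takes four equally spaced values, up to $O(\alpha)$. Over four such values, $\sin\chi$, $\cos\chi$ and $\sin\chi\cos\chi$ average to zero, while $\sin^2\chi$ and $\cos^2\chi$ average to $1/2$. Let $\Omega=(Mz+\gamma a^2/2)/\nu$. Using primes for values after one lap,

$$
\begin{aligned}
b'-b&=2\alpha\,[M+\Omega z+O(\alpha)],&z'-z&=2\alpha k^{-2}[-\Omega b+O(\alpha)],\\
a'-a&=2\alpha k^{-4}[(M-a)/2+O(\alpha)],&0\le\nu'-\nu&=O(\alpha^2k^{-2}).
\end{aligned}
$$

We can write $M+\Omega z=-\lambda_1(b-Y)$, where

$$
\lambda_1=\rho\Big(1+\frac{z^2}\nu\Big),\qquad Y=\frac1\rho\Big(1+\frac{\gamma a^2z}{2(\nu+z^2)}\Big)-\frac{a-1}2 .
$$

At the starting point, $Y=0$, $\Omega=8/\gamma$, and

$$
\partial_zY=\frac{\gamma a^2(\nu-z^2)}{2\rho(\nu+z^2)^2}>0 .
$$

Hence $p_1=b-Y$, $p_2=Y$, $p_3=a-1$ and $\nu$ are local coordinates. Nearby, $\lambda_1$, $\lambda_2=\Omega\,\partial_zY$ and $\lambda_3=1/2+\rho/4$ are bounded above and below by positive constants. Taylor expansion of $Y$ gives

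$$
\begin{aligned}
p_1'-p_1&=2\alpha\lambda_1\big[-p_1+O(\alpha+k^{-2})\big],\\
p_2'-p_2&=2\alpha k^{-2}\lambda_2\big[-p_2-p_1+O(\alpha+k^{-2})\big],\\
p_3'-p_3&=2\alpha k^{-4}\lambda_3\Big[-p_3-\frac{\rho}{2\lambda_3}(p_1+p_2)+O(\alpha)\Big].
\end{aligned}\tag{11}
$$

**Step III: A trapping region.** Choose $\epsilon\le1/40$ so that the box

$$
|p_1|\le\epsilon,\qquad|p_2|\le2\epsilon,\qquad|p_3|\le4\epsilon,\qquad0\le\nu-\nu_*\le\epsilon
$$

lies in the interior of the neighborhood. Then choose $k_0$ large and $\bar\alpha\le1$ small. For $k\ge k_0$ and $\alpha\le\bar\alpha$, the error terms in (11) are at most $\epsilon$, the factors before the brackets lie in $[0,1]$, and $\|v_0\|\ge1$.

Each $p_i'$ is now a convex combination of $p_i$ and a number of magnitude at most $\epsilon$, $2\epsilon$ or $4\epsilon$, respectively. For the third coordinate this uses $\rho/(2\lambda_3)\le1$. The first three constraints are therefore preserved. The fourth is preserved as long as

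$$
\sum_t\alpha_t^2\le c_1k^2,\tag{12}
$$

for a constant $c_1>0$ depending only on $\gamma$.

In the box, $a\ge0.9$. The mean squared error over a lap is $(a/2+b-q)^2+a^2/2+O(\alpha)$, which is at least $1/3$ for small $\bar\alpha$. For $T\ge12$, complete laps cover at least $3T/4$ steps. The average error is thus at least $1/4$.

Set $c_0=\min(\bar\alpha^2,c_1)$. For part (a), take $k=\max\{k_0,\lceil\alpha\sqrt{T/c_1}\rceil\}$. Then (12) holds, and $\|w_0\|^2\le3k^4\le C_0(1+\alpha^4T^2)$. For parts (b) and (c), take $k=k_0$. In (b), condition (12) holds forever. In (c), rescaling keeps $\nu=\nu_*$ and leaves the other coordinates unchanged, so (12) is not needed. ∎

### B.6 Proof of Theorem 4

Constants may now depend on all the fixed problem data, and $T$ is large. We freeze the policy after time $T$. Let $P_\theta$ be the transition kernel on state-action pairs, and abbreviate $d_\theta=d_{\pi_\theta}$ and $q_\theta=q_{\pi_\theta}$. Let $\mathsf s_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Take $m=\tau\lceil\log_2T\rceil$, and note that $N/\sqrt T=O(T^{-3/14})$.

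**Step I: Regularity of the objective.** Differentiating the normal density gives

$$
\|\mathsf s_\theta(s,a)\|+\|\nabla_\theta\mathsf s_\theta(s,a)\|\le G(a):=C\big(1+\|\operatorname{artanh}a\|^2\big).
$$

Under all the policies $\pi_\theta$, $G$ has uniformly exponential tails. Thus $P_\theta$, as an operator on bounded functions, has a bounded and Lipschitz derivative in $\theta$. With $\bar r$ the mean reward, $q_\theta=(I-\gamma P_\theta)^{-1}\bar r$ is Lipschitz in $\theta$.

Let $h_\theta=\sum_{j\ge0}(P_\theta^j\bar r-J(\theta))$. Its Poisson equation gives

$$
J(\theta')-J(\theta)=d_{\theta'}(P_{\theta'}-P_\theta)h_\theta .
$$

The same identity for arbitrary bounded rewards shows that $d_\theta$ is Lipschitz in total variation. The inverse of $I-P_\theta+\mathbf 1d_\theta$ is uniformly bounded by mixing. So $h_\theta=(I-P_\theta+\mathbf 1d_\theta)^{-1}\bar r-J(\theta)$ is Lipschitz as well. Consequently $\nabla J(\theta)=\mathbb E_{d_\theta}[h_\theta\mathsf s_\theta]$ is bounded and Lipschitz.

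Since $1-\gamma^j\le j\rho$,

$$
\|h_\theta-q_\theta+J(\theta)/\rho\|_\infty\le2R_{\max}\rho\sum_jj\,2^{-\lfloor j/\tau\rfloor}\le8R_{\max}\tau^2\rho .
$$

The score has mean zero, so

$$
\big\|\nabla J(\theta)-\mathbb E_{d_\theta}[q_\theta\mathsf s_\theta]\big\|\le b_\gamma:=8\sqrt F\,R_{\max}\tau^2\rho .\tag{13}
$$

**Step II: Applying the critic bound.** The bounds (6) come from Theorem 1 and do not need Assumption 2. They give $\|g_t\|\le C\sqrt{\alpha T}(1+\|\xi_{t+1}\|)$, and hence

$$
\|\theta_{t+1}-\theta_t\|\le C(1+\|\xi_{t+1}\|)/\sqrt T .\tag{14}
$$

Given $\mathcal F_t$, the next $j$ steps can therefore be coupled with those of the frozen policy $\pi_{\theta_t}$, with failure probability at most $Cj^2/\sqrt T$. Summing against $\gamma^j$ gives

$$
|V_t-q_{\theta_t}(X_t)|\le C/\sqrt T .\tag{15}
$$

Fix $s$ and $t\in I_s$ with $t\ge s+m$, and condition on $\mathcal F_s$. Compare the true process with one whose last $m$ actions up to time $t$ are drawn from $\pi_{\theta_s}$. In the latter, the law of $X_t$ is within $1/T$ of $d_{\theta_s}$. In both, regard the weights as the same functions of the trajectory, recovering each $\xi_i$ from $A_i$.

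Under either law, with probability at least $1-1/T$, all actions at times $s<i\le t$ satisfy $G(A_i)\le C\log T$. On this event, (14) bounds the absolute log likelihood ratio by

$$
\sum_{i=t-m+1}^{t}G(A_i)\|\theta_{i-1}-\theta_s\|=\tilde O(N/\sqrt T)\le\log2 .
$$

Thus the true conditional law of $X_t$ is within $\tilde O(T^{-3/14})$ of $d_{\theta_s}$. Moreover,

$$
\mathbb P(X_t\in\mathcal B\mid\mathcal F_s)\le2d_{\theta_s}(\mathcal B)+\frac3T,\qquad d_{\theta_s}(\mathcal B)\le2\,\mathbb P(X_{s+m}\in\mathcal B\mid\mathcal F_s)+\frac2T .
$$

This proves Assumption 2 with $K=7$. The total variation bound, with (14) and (15), also gives $\mathcal E_s\le\mathcal A_{\pi_{\theta_s}}(\psi_{v_s})+\tilde O(T^{-3/14})$.

Let $\eta_t=Q_t(X_{t+1})-q_{\theta_t}(X_{t+1})$. By (4), (14) and (15),

$$
|\eta_t|\le|y_{t+1}-V_{t+1}|+e_t+C(1+\|\xi_{t+1}\|)/\sqrt T .
$$

Theorem 2, (6) and Cauchy–Schwarz now give

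$$
\frac1T\sum_{t<T}\mathbb E\eta_t^2\le\frac1{1-\gamma^2}\cdot\frac1T\sum_{t<T}\mathbb E\,\mathcal A_{\pi_{\theta_t}}(\psi_{v_t})+\tilde O(T^{-1/14}).\tag{16}
$$

**Step III: The progress of the actor.** The critic $Q_t$ does not depend on $\xi_{t+1}$. Differentiating $\int Q_t(S_{t+1},a)\pi_\theta(a|S_{t+1})\,da$ in its reparameterized form and in its density form gives

$$
\mathbb E[g_t\mid\mathcal F_t]=\mathbb E\big[\big(q_{\theta_t}(X_{t+1})+\eta_t\big)\mathsf s_{\theta_t}(X_{t+1})\mid\mathcal F_t\big].
$$

By Young's inequality, the term in $\eta_t$ contributes at least $-\frac14\mathbb E\|\nabla J(\theta_t)\|^2-F\,\mathbb E\eta_t^2$ to $\mathbb E\langle\nabla J(\theta_t),g_t\rangle$.

For the other term, let $\Gamma(\theta,x)=q_\theta(x)\langle\nabla J(\theta),\mathsf s_\theta(x)\rangle$. Its magnitude and its Lipschitz constant in $\theta$ are at most $CG(a)$. For $m\le t<T-1$, replace $\theta_t$ by $\theta_{t-m}$ in $\mathbb E\,\Gamma(\theta_t,X_{t+1})$. Then replace the law of $X_{t+1}$ given $\mathcal F_{t-m}$ by $d_{\theta_{t-m}}$. By (14), Step II and truncation at $G\le C\log T$, these changes cost $\tilde O(T^{-3/14})$. The remaining values of $t$ affect the average by $O(m/T)$.

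By (13), $\mathbb E_{d_\theta}\Gamma(\theta,X)\ge\frac34\|\nabla J(\theta)\|^2-b_\gamma^2$. Since $\nabla J$ is bounded, shifting the time index back costs another $O(m/T)$. Therefore

$$
\frac1T\sum_{t<T}\mathbb E\langle\nabla J(\theta_t),g_t\rangle\ge\frac1T\sum_{t<T}\Big(\frac12\mathbb E\|\nabla J(\theta_t)\|^2-F\,\mathbb E\eta_t^2\Big)-b_\gamma^2-\tilde O(T^{-3/14}).
$$

On the other hand, smoothness of $J$ and (14) give

$$
\beta\sum_{t<T}\mathbb E\langle\nabla J(\theta_t),g_t\rangle\le2R_{\max}+C\sum_{t<T}\mathbb E\|\theta_{t+1}-\theta_t\|^2\le C .
$$

Since $1/(\beta T)=T^{-1/14}$, combining the last two displays with (13) and (16) proves the theorem. ∎
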